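# STEP SIZES ALONE GIVE THE PROJECTION METHOD A SUPERPOLYNOMIAL RATE FOR SMOOTH CONVEX AND SPLIT OPTIMIZATION IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a self-adaptive rule for the positive step sizes of the plain projection method $x_{n+1}=P_C(x_n-\lambda_n\nabla g(x_n))$. Suppose that $g$ is convex, has a Lipschitz gradient and attains its minimum on a closed convex set $C$ of dimension $d$. Then the method reaches an $\varepsilon$-minimizer within $O(\log^{12d+5}(1/\varepsilon))$ iterations, and the whole sequence converges to a minimizer. No inertial term, averaging or error bound is used, and the rule knows neither the Lipschitz constant nor $d$. For consistent finite-dimensional split feasibility and smooth convex split optimization problems, this gives projection methods that need no operator norm and whose best error decays faster than every power of $n$. For affine $C$, the result on split feasibility extends to infinite-dimensional Hilbert spaces if the singular values of the operator decay fast enough.

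**Keywords.** CQ algorithm; Projection method; Self-adaptive step size; Split optimization problem; Rate of convergence.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. For bifunctions $f_1$ on $C$ and $f_2$ on $Q$, the *split equilibrium problem* asks for $x^*\in C$ with $Ax^*\in Q$ and

$$f_1(x^*,x)\ge0\quad\forall x\in C,\qquad f_2(Ax^*,y)\ge0\quad\forall y\in Q.\tag{1.1}$$

We write $\Omega$ for its solution set. The choice $f_i(x,y)=g_i(y)-g_i(x)$ gives the *split optimization problem*. The choice $f_1=f_2=0$ gives the *split feasibility problem* [1], for which the basic method is Byrne's CQ algorithm [2].

**Algorithm 1.1.** With $g(x)=\frac12\operatorname{dist}(Ax,Q)^2$, so that $\nabla g=A^*(I-P_Q)A$, iterate

$$x_{n+1}=P_C(x_n-\lambda_n\nabla g(x_n)).\tag{1.2}$$

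The classical step size depends on $\|A\|$, and the guaranteed rate for $g(x_n)$ is $O(1/n)$. López et al. [3] removed the dependence on $\|A\|$ by a self-adaptive step size. Hieu [4] gave a projection method for (1.1) and asked for a version that does not use $\|A\|$. Ogbuisi [5] proposed such a version and, in order to make it faster, added the inertial extrapolation $w_n=x_n+\theta_n(x_n-x_{n-1})$. No rate is established in [5].

In this line of work the step size serves to remove the operator norm, while speed is expected from inertia. We ask how much speed the step size can supply by itself.

For general convex $g$ with Lipschitz gradient, the known answers are polynomial. Inertia gives $O(n^{-2})$ [6, 7]. Without inertia, the silver step sizes give $O(n^{-\log_2(1+\sqrt2)})$ [8, 9].

Faster rates for gradient steps are known under additional structure. Davis, Drusvyatskiy and Jiang [10] obtain local, nearly linear convergence under fourth-order growth by alternating short steps with long Polyak steps. Kelner et al. [11] nest long and short steps for sums of well-conditioned functions on orthogonal subspaces. These two papers are the closest to ours. The idea of repairing a long explicit step by many shorter ones also occurs in the integration of stiff equations [12].

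Other fast methods abandon the iteration (1.2). In dimension $d$, cutting-plane methods need $O(d\log(1/\varepsilon))$ gradients [13], and recursive cutting planes with small memory need $O(\log(1/\varepsilon))^d$ [14]. Methods that store a low-rank model of $A$ can exploit the decay of its singular values [15].

We prove that in fixed dimension the iteration (1.2) itself has polylogarithmic complexity, for every convex $g$ with Lipschitz gradient and every closed convex $C$ on which $g$ attains its minimum (Theorem 3.1). To our knowledge, no superpolynomial rate on this class was known for any step-size rule. The Lipschitz constant is not an input, and it enters the bound only through its logarithm. The guarantee concerns the iterate at which a computable stopping test is met, since the values $g(x_n)$ are not monotone. Our absolute constants are very large, so this is a result on complexity and not a practical prescription.

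The rule opens a new *record* whenever the residual jumps by a large factor. Each record takes steps on the scale of its own age and periodically lowers them to the shortest step. We show that the displacements made by nested records are almost pairwise obtuse. The depth of nesting is therefore $O(d)$, and each level costs only a power of a logarithm.

## 2. PRELIMINARIES

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_C$, and let $g:H\to\mathbb R$ be convex and continuously differentiable. The *slope* at $x\in C$ is

$$\sigma(x)=\operatorname{dist}(0,\nabla g(x)+N_C(x)).$$

It vanishes exactly at the minimizers of $g$ on $C$, and

$$g(x)-g(z)\le\langle\nabla g(x),x-z\rangle\le\sigma(x)\|x-z\|\qquad\forall x,z\in C.\tag{2.1}$$

We shall also use the identity

$$\|x-z\|^2+\|y-p\|^2=\|x-p\|^2+\|y-z\|^2+2\langle x-y,p-z\rangle.\tag{2.2}$$

**Lemma 2.1.** *Let $x,z\in C$ and $\lambda>0$. Put $x^+=P_C(x-\lambda\nabla g(x))$, $\delta=x-x^+$ and $\Delta=\nabla g(x^+)-\nabla g(x)$. Then:*

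(i) $\|\delta\|\le\lambda\sigma(x)$ *and* $\sigma(x^+)\le\|\Delta+\delta/\lambda\|$;

(ii) $\|x^+-z\|^2\le\|x-z\|^2-2\lambda(g(x)-g(z))+\lambda^2\sigma(x)^2$;

(iii) *if $\lambda=1$ and $\|\Delta\|^2\le\mu\langle\Delta,x^+-x\rangle$ with $0<\mu\le\frac14$, then $\|\Delta+\delta\|\le\|\delta\|$ and*
$$\|x^+-z\|^2\le\|x-z\|^2-2(g(x^+)-g(z))-(1-2\mu)\|\delta\|^2.$$

*Proof.* We have $\delta/\lambda-\nabla g(x)\in N_C(x^+)$. This gives the second part of (i), and also

$$\|x^+-z\|^2\le\|x-z\|^2-\|\delta\|^2-2\lambda\langle\nabla g(x),x-z\rangle+2\lambda\langle\nabla g(x),\delta\rangle.$$

By (2.1), $\langle\nabla g(x),\delta\rangle\le\sigma(x)\|\delta\|$. This yields (ii) and, for $z=x$, the first part of (i).

In (iii), expanding $\|\Delta+\delta\|^2$ gives the first claim. Moreover $\|\Delta\|\le\mu\|\delta\|$, so that

$$\langle\nabla g(x),\delta\rangle\le\langle\nabla g(x^+),\delta\rangle+\mu\|\delta\|^2\le g(x)-g(x^+)+\mu\|\delta\|^2.$$

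Inserting this above gives the second claim. $\square$

The next lemma is a form of Güler's estimate [16].

**Lemma 2.2.** *Let $0<\kappa\le1$, $t\ge1$, $y_0,\dots,y_t\in C$ and $\rho_j=\|y_j-y_{j-1}\|$. Suppose that*

$$\|y_j-z\|^2\le\|y_{j-1}-z\|^2-2(g(y_j)-g(z))-\kappa\rho_j^2\qquad\forall z\in C,\ 1\le j\le t.\tag{2.3}$$

*Then $g(y_j)$ is nonincreasing and, for all $z\in C$,*

$$\sum_{j=1}^t(g(y_j)-g(y_t))\ge\kappa\sum_{j=1}^t(j-1)\rho_j^2,\tag{2.4}$$

$$\|y_t-z\|^2+2t(g(y_t)-g(z))+\kappa\sum_{j=1}^t(2j-1)\rho_j^2\le\|y_0-z\|^2,\tag{2.5}$$

$$\kappa\min_j\rho_j^2\le\sigma(z)^2+\|y_0-z\|^2/t^2.\tag{2.6}$$

*Proof.* Taking $z=y_{j-1}$ gives $g(y_{j-1})-g(y_j)\ge\kappa\rho_j^2$. Multiply by $j-1$ and sum to get (2.4). Summing (2.3) and using (2.4) gives (2.5). By (2.1), the first two terms of (2.5) add up to at least $-t^2\sigma(z)^2$, which gives (2.6). $\square$

The proximal map $Jp=\arg\min_{z\in C}\{g(z)+\frac12\|z-p\|^2\}$ is used only in the analysis.

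**Lemma 2.3.** *For $p\in C$, the orbit $y_j=J^jp$ satisfies (2.3) with $\kappa=1$, and*

$$\sigma(Jp)\le\|p-Jp\|\le\sigma(p).\tag{2.7}$$

*Consequently $\|J^tp-p\|\le t\sigma(p)$, and for $z\in C$ and $t\ge1$,*

$$\sigma(J^tp)^2\le\sigma(z)^2+\|p-z\|^2/t^2.\tag{2.8}$$

*Proof.* The inclusion $p-Jp\in\nabla g(Jp)+N_C(Jp)$ gives (2.3) and the first inequality in (2.7). The second follows from $\|p-Jp\|^2\le g(p)-g(Jp)$ and (2.1). By (2.7), $\rho_j\ge\sigma(J^tp)$ for $j\le t$, so (2.6) gives (2.8). $\square$

**Lemma 2.4.** *Let $V$ be a subspace of dimension at most $d$. Let $u_1,\dots,u_h$ be unit vectors with $\operatorname{dist}(u_i,V)\le\frac18$ and $\langle u_i,u_j\rangle\le64\cdot2^{-12|i-j|}$ for $i\ne j$. Then $h\le3d$.*

*Proof.* Put $G_{ij}=\langle u_i,u_j\rangle$. The positive entries of $G$ have sum at most $(1+128/4095)h\le1.04h$. Since $\sum G_{ij}=\|\sum u_i\|^2\ge0$, we get $\sum G_{ij}^2\le\sum|G_{ij}|\le2.08h$. The operator $T=\sum u_i\otimes u_i$ has squared Hilbert–Schmidt norm $\sum G_{ij}^2$. Hence

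$$\tfrac{63}{64}h\le\operatorname{tr}(P_VT)\le\sqrt{2.08\,hd},$$

and $h\le3d$. $\square$

## 3. MAIN RESULTS

Fix $x_0\in C$. We use the following conditions. The third involves an integer $d\ge1$ and a number $\varepsilon\ge0$.

- **A1.** $g$ is convex and $\nabla g$ is $L$-Lipschitz on $H$.
- **A2.** $S=\arg\min_Cg$ is nonempty. We put $x^*=P_Sx_0$ and $R=\|x_0-x^*\|$.
- **A3.** One of the following holds:
  - (a) $C$ lies in an affine subspace of dimension at most $d$;
  - (b) $C$ is a closed affine subspace, and some subspace $V_0$ of dimension at most $d$ satisfies $\operatorname{dist}(\nabla g(x),V_0)\le2^{-8}\varepsilon$ for all $x\in C$ with $\|x-x^*\|\le R$.

The algorithm keeps a stack of *records*. A record consists of a fixed *level* $\Gamma>0$ and an integer *clock* $t\ge0$. We write $\bar t$ for the least power of two that exceeds $t$, with $\bar0=1$.

**Algorithm 3.1.** Put $K=2^{12}$, $\mu=2^{-17}$, $n=0$ and $\gamma_0=\|\nabla g(x_0)\|$. Run epochs $m=1,2,\dots$. Epoch $m$ uses $q=2^{62}m$ and starts with a stack that holds only the record $(\gamma_n,0)$, called its *root*.

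**Step 1.** Let $t$ be the clock of the top record. Compute

$$k_n=\Big\lceil\frac{\bar t-t}{q}\Big\rceil,\qquad\lambda_n=2^{-m}k_n,\qquad x_{n+1}=P_C(x_n-\lambda_n\nabla g(x_n)),$$

and $\Delta_n=\nabla g(x_{n+1})-\nabla g(x_n)$.

**Step 2.** If $k_n=1$ and $\lambda_n\|\Delta_n\|^2>\mu\langle\Delta_n,x_{n+1}-x_n\rangle$, discard $x_{n+1}$ and end the epoch. Otherwise put

$$\gamma_{n+1}=\|\Delta_n+(x_n-x_{n+1})/\lambda_n\|,$$

add $k_n$ to every clock, and set $n:=n+1$.

**Step 3.** Remove all records of level at least $2\gamma_n$. If the stack is empty, or the clock of the root is at least $4^m$, end the epoch. Otherwise push the record $(\gamma_n,0)$ if $\gamma_n$ exceeds $K$ times the top level, and return to Step 1.

If some $\gamma_n$ is zero, then $x_n\in S$. In that case we stop and regard the sequence as constant from then on.

**Remark 3.1.** The algorithm uses none of $L,R,d,\varepsilon$, and no values of $g$. By Lemma 2.1(i), $\sigma(x_n)\le\gamma_n$. For $C=H$ we simply have $\gamma_n=\|\nabla g(x_n)\|$. By the Baillon–Haddad theorem [17], $\|\Delta_n\|^2\le L\langle\Delta_n,x_{n+1}-x_n\rangle$, so nothing is discarded once $2^{-m}L\le\mu$.

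**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ with the following properties. Assume A1 and A2.*

(i) *Let $\varepsilon>0$, assume A3, and put $\Lambda=\log_2(2+L+R+\gamma_0+1/\varepsilon)$. After at most*
$$(c_0\Lambda)^{12d+5}$$
*executions of Step 1, Algorithm 3.1 reaches an iterate with $\gamma_n\le\varepsilon$. This iterate satisfies $g(x_n)-\min_Cg\le R\varepsilon$.*

(ii) *If A3 holds with $\varepsilon=0$, then $\{x_n\}$ converges strongly to a point of $S$, and*
$$\min_{j\le n}g(x_j)-\min_Cg=O\big(\exp(-c_1n^{1/(12d+5)})\big).$$

We first prove three lemmas about a single epoch $m$. **In these lemmas we replace $g$ by $2^{-m}g$.** The iterates are unchanged, the step sizes become $k_l$, and all $\gamma_l$ and all levels are multiplied by $2^{-m}$. The symbols $\sigma$ and $J$ refer to the rescaled function.

By *step $l$* we mean the accepted move from $x_l$ to $x_{l+1}$, and we put $\delta_l=x_l-x_{l+1}$. The step is *short* if $k_l=1$ and *long* otherwise. By Lemma 2.1,

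$$\gamma_{l+1}\le\|\delta_l\|\le\gamma_l\qquad\text{for every short step }l.\tag{3.1}$$

The *life* of a record is the interval of steps during which it is on the stack. The top record *owns* the step. A record pushed directly onto another is its *child*. A record of level $\Gamma$ has the following properties.

- $\gamma_l>\Gamma/2$ at every step of its life, and $\gamma_l\le K\Gamma$ at every step that it owns.
- Every other step of its life lies in the life of a child, and children have levels above $K\Gamma$.
- By (3.1), it has no child until after the first long step of its life. In particular, it owns that step.

Put $e_l=k_l^2\gamma_l^2$ for a long step and $e_l=2\mu\|\delta_l\|^2$ for a short step. Let

$$E(i,j)=\sum_{i\le l<j}e_l,\qquad\eta=2^{-17}m^{-1/2}.$$

**Lemma 3.1.** *Let $p\in C$. For a short step $l$,*

$$\|x_{l+1}-Jp\|^2\le\|x_l-p\|^2-\tfrac14\|\delta_l\|^2+\sigma(p)^2.\tag{3.2}$$

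*For arbitrary steps $i,\dots,j-1$ of the epoch and $u=k_i+\dots+k_{j-1}$,*

$$\|x_j-J^up\|^2\le\|x_i-p\|^2+E(i,j).\tag{3.3}$$

*Proof.* For a short step, add Lemma 2.1(iii) with $z=Jp$ to (2.3) for the pair $p,Jp$ with $z=x_{l+1}$. With $v=p-Jp$, identity (2.2) gives

$$\|x_{l+1}-Jp\|^2\le\|x_l-p\|^2-\|\delta_l-v\|^2+2\mu\|\delta_l\|^2.$$

This contains the one-step case of (3.3). It also gives (3.2), because $\|\delta_l-v\|^2\ge\frac12\|\delta_l\|^2-\sigma(p)^2$.

For a long step, add Lemma 2.1(ii) with $z=J^{k_l}p$ to (2.5) for the orbit of $p$ with $t=k_l$ and $z=x_l$. The result is $\|x_{l+1}-J^{k_l}p\|^2\le\|x_l-p\|^2+e_l$. Iteration gives (3.3). $\square$

The next lemma is the core of the proof. It says that a record travels at a speed comparable to its level, and that it brings the iterate closer to every much slower proximal orbit.

**Lemma 3.2.** *Let a record of level $\Gamma$ be created at index $a$. Suppose that its life contains the steps $a,\dots,n-1$ and that one of them is long. Put $s=x_a$, $t=k_a+\dots+k_{n-1}$ and $w=\Gamma t$. Then:*

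(i) $t>q$ *and* $E(a,n)\le\eta^2w^2$;

(ii) $w/32\le\|x_n-s\|\le2w$;

(iii) $\|x_n-J^tp\|^2\le\|s-p\|^2-2^{-10}w^2$ *for every $p\in C$ with $\sigma(p)\le\Gamma/K$;*

(iv) *if the life of a child of level $\Gamma'$, cut off at index $n$, contains a long step, and $t'$ is the sum of its $k_l$, then $\Gamma't'\le w/K$.*

*Proof.* We use induction on $n-a$. Write $t_l=k_a+\dots+k_{l-1}$ for the clock at index $l$. The *duration* of a group of steps is the sum of their $k_l$.

*Part 1: the time scale.* The first long step $l$ is owned by the record. Hence

$$q<\bar t_l-t_l\le\bar t_l/2\le t_l<t.$$

Let $2\tau$ be the largest power of two strictly below $t$. Since $t_{n-1}<4^m$ and $k_{n-1}\le4^m$, we have

$$q<2\tau<t\le4\tau,\qquad2\tau\le4^m.\tag{3.4}$$

*Part 2: blocks.* Cut off all lives at index $n$, and call a child *long* if its life then contains a long step. The induction hypothesis applies to long children.

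Partition the steps $a,\dots,n-1$ into *blocks*. The life of each long child is one block, and each remaining step is a *single* block. A single block is either a short step or a long step owned by our record. The endpoints of the blocks, which include $a$ and $n$, are called *free* indices.

Give a long child of level $\Gamma'$ and duration $t'$ the weight $(\Gamma't')^2$. Give a single short step the weight $\|\delta_l\|^2$, and a single long step the weight $0$. For free $i\le j$, let $W(i,j)$ be the total weight between them. Let $U(i,j)=K^2\Gamma^2\sum k_l^2$, where the sum runs over the single blocks between them. We claim that, for $p\in C$ with $\sigma(p)\le\Gamma$,

$$2^{-10}W(i,j)\le\|x_i-p\|^2+U(i,j),\qquad E(i,j)\le U(i,j)+2^{-16}W(i,j).\tag{3.5}$$

To see this, follow the nonnegative quantity $\|x_l-J^{t_l-t_i}p\|^2$. All points of the orbit of $p$ have slope at most $\Gamma$.

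- Over a long child it falls by at least $2^{-10}$ times the weight, by (iii) for that child.
- Over a single long step it rises by at most $K^2\Gamma^2k_l^2$, by (3.3).
- Over a single short step its increment is at most $\Gamma^2-\frac14\|\delta_l\|^2$, by (3.2).

This proves the first inequality. The second follows from (i) for the children, since $\eta^2\le2\mu=2^{-16}$.

Every single block has $k_l\le\lceil t/q\rceil\le2t/q$. Thus $U(a,n)\le2K^2w^2/q\le\frac12\eta^2w^2$. Taking $p=s$ in (3.5), we obtain

$$W(a,n)\le2^9\eta^2w^2\le w^2/K^2,\qquad E(a,n)\le\eta^2w^2.$$

Together with (3.4), this proves (i) and (iv).

*Part 3: the proximal orbit of $s$ stays steep.* We show that

$$\sigma(J^\tau s)>\Gamma/4.\tag{3.6}$$

Suppose not. We construct free indices $i_\nu$ and points $p_\nu\in C$ such that $r_\nu=2\tau-t_{i_\nu}$ satisfies

$$r_\nu>q/4,\qquad\sigma(p_\nu)\le\Gamma,\qquad\|x_{i_\nu}-p_\nu\|\le4\eta\Gamma r_\nu.\tag{3.7}$$

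Start with $i_0=a$ and $p_0=s$. Given (3.7), write $r=r_\nu$, and let $i_{\nu+1}$ be the first free index whose clock is at least $2\tau-r/2$. It exists because $t_n>2\tau$.

Consider the blocks between $i_\nu$ and $i_{\nu+1}$. An owned step $l$ among them has $\bar t_l\le2\tau$. So every single block has

$$k_l\le\lceil r/q\rceil\le5r/q\le r/4,$$

and the single blocks have total duration at most $r$. On this interval, (3.5) and (3.7) therefore give

$$U\le\tfrac12\eta^2\Gamma^2r^2,\qquad W\le2^{15}\eta^2\Gamma^2r^2,\qquad E\le\eta^2\Gamma^2r^2.\tag{3.8}$$

In particular, a long child in this interval has duration at most $\sqrt W/(K\Gamma)\le r/4$. All blocks thus have duration at most $r/4$, and

$$r/4<r_{\nu+1}\le r/2.$$

Put $u=r_\nu-r_{\nu+1}\ge r/2$.

If $r_\nu>q$, continue with $p_{\nu+1}=J^ux_{i_\nu}$. Then $r_{\nu+1}>q/4$, and (3.3) and (3.8) give

$$\|x_{i_{\nu+1}}-p_{\nu+1}\|\le\eta\Gamma r\le4\eta\Gamma r_{\nu+1}.$$

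For $\nu=0$ we have $u\ge\tau$, so $\sigma(p_1)\le\Gamma/4$ by assumption. For $\nu\ge1$, inequality (2.8) with $z=p_\nu$ gives

$$\sigma(p_{\nu+1})^2\le\sigma(p_\nu)^2+64\eta^2\Gamma^2.\tag{3.9}$$

Since $1\le r_\nu\le2^{-\nu}4^m$, only values $\nu\le2m$ occur. As $128m\eta^2=2^{-27}$, the slopes stay below $\Gamma$, and (3.7) is preserved.

Now take the first $\nu$ with $r_\nu\le q$. By (3.4), $\nu\ge1$. Between $i_\nu$ and $i_{\nu+1}$ every single block has $k_l=1$. There is no long child there, since its duration would exceed $q$ by (i). So this interval consists of $u$ short steps, and they satisfy (2.3) with $\kappa=\frac12$.

Moreover $t_{i_{\nu+1}}<2\tau<t$, so step $i_{\nu+1}$ still belongs to the life of the record. By (3.1), each of these short steps has $\|\delta_l\|\ge\gamma_{l+1}>\Gamma/2$. Then (2.6) with $z=p_\nu$, together with (3.9), gives

$$\frac{\Gamma^2}8\le\sigma(p_\nu)^2+64\eta^2\Gamma^2\le\Big(\frac1{16}+2^{-27}\Big)\Gamma^2.$$

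This contradiction proves (3.6).

*Part 4: conclusion.* Put $s_j=J^js$. By (3.6) and (2.7), $\|s_j-s_{j-1}\|>\Gamma/4$ for $1\le j\le\tau$. Since $\tau\ge t/4$ and $\tau\ge2$, inequality (2.5) with $z=s_t$ and inequality (2.4) give

$$\|s-s_t\|\ge\frac w{16},\qquad2\sum_{j=1}^t(g(s_j)-g(s_t))\ge\frac{\tau(\tau-1)\Gamma^2}{16}\ge2^{-9}w^2.\tag{3.10}$$

Also $\|s-s_t\|\le w$ by Lemma 2.3. By (3.3) and (i),

$$\|x_l-s_{t_l}\|\le\eta w\qquad(a\le l\le n).\tag{3.11}$$

These estimates prove (ii).

For (iii), put $z=J^tp$. Let $y_l=x_l$ for a long step and $y_l=x_{l+1}$ for a short one. Summing Lemma 2.1(ii) and (iii) gives

$$\|x_n-z\|^2\le\|s-z\|^2-2\sum_{l=a}^{n-1}k_l(g(y_l)-g(z))+\eta^2w^2.$$

The points $s_j$ have slope at most $\Gamma$, and $g(s_j)$ is nonincreasing. So (2.1) and (3.11) imply

$$k_lg(y_l)\ge\sum_{t_l<j\le t_{l+1}}g(s_j)-k_l\Gamma\eta w.$$

Using (3.10), we obtain

$$\|x_n-z\|^2\le\|s-z\|^2+2t(g(z)-g(s_t))-(2^{-9}-3\eta)w^2.$$

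Inequality (2.5) for the orbit of $p$, tested at $s_t$, gives

$$2t(g(z)-g(s_t))\le\|p-s_t\|^2-\|z-s_t\|^2.$$

By (2.2), it follows that

$$\|x_n-z\|^2\le\|s-p\|^2+2\langle s-s_t,p-z\rangle-(2^{-9}-3\eta)w^2.$$

Finally $\|s-s_t\|\le w$ and $\|p-z\|\le w/K$. Since $2/K+3\eta\le2^{-10}$, (iii) follows. $\square$

The dimension enters only through the next lemma.

**Lemma 3.3.** *Let $\Gamma_1$ be the level of the root. Suppose that a subspace $V$ of dimension at most $d$ satisfies $\operatorname{dist}(\delta_l,V)\le2^{-8}k_l\Gamma_1$ for every step of the epoch. Then the stack never holds more than $3d+1$ records.*

*Proof.* Suppose that it holds $h+1$ records at index $n$, numbered from the root upwards. Each of the first $h$ has a child, so it has already made a long step, and Lemma 3.2 applies to it.

For $i\le h$, let $\Gamma_i$ be the level of record $i$, let $T_i$ be its current clock, and let $z_i$ be the iterate at which it was created. Put $w_i=\Gamma_iT_i$ and $b_i=x_n-z_i$. For $i<j\le h$ we have

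$$w_i/32\le\|b_i\|\le2w_i,\qquad w_j\le K^{i-j}w_i,\qquad\sigma(z_i)\le\Gamma_i\le K^{i-j}\Gamma_j.$$

Apply Lemma 3.2(iii) to record $j$ with $p=z_i$. Since $\|J^{T_j}z_i-z_i\|\le K^{i-j}w_j$, we get

$$\|b_i\|\le\|b_i-b_j\|+K^{i-j}w_j.$$

This implies $\|b_i-b_j\|^2\ge\|b_i\|^2-2K^{i-j}w_j\|b_i\|$. Hence the unit vectors $u_i=b_i/\|b_i\|$ satisfy

$$\langle u_i,u_j\rangle\le\frac{\|b_j\|}{2\|b_i\|}+\frac{K^{i-j}w_j}{\|b_j\|}\le64K^{i-j}.$$

Also $\operatorname{dist}(b_i,V)\le2^{-8}w_i\le\|b_i\|/8$. Lemma 2.4 gives $h\le3d$. $\square$

*Proof of Theorem 3.1.* We return to the original scaling of $g$. Every epoch is finite, because each step increases the clock of the root.

*Boundedness.* Let $z\in S$, so that $\sigma(z)=0$ and $Jz=z$. If an epoch starts at index $a$, then $\|x_n-z\|\le\|x_a-z\|$ throughout the epoch. This follows from Lemma 2.1(iii) as long as all steps are short, and afterwards from Lemma 3.2(iii) for the root. Applying it to successive epochs gives

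$$\|x_n-z\|\le\|x_a-z\|\qquad\text{for all }n\ge a.\tag{3.12}$$

In particular $\|x_n-x^*\|\le R$, and (2.1) gives $g(x_n)-\min_Cg\le R\gamma_n$. By Lemma 2.1(i),

$$\gamma_{n+1}\le2LR+\|\nabla g(x_n)\|\le\gamma_0+4LR\le2^{3\Lambda+3}\varepsilon.\tag{3.13}$$

*The number of epochs.* Let $m\ge\lceil2\Lambda\rceil+40$, and let $\Gamma$ be the level of the root. By Remark 3.1, nothing is discarded in this epoch.

Suppose that the clock of the root reaches $4^m$. Then the epoch contains a long step. Indeed, otherwise the root would own a step at clock $4^m/2>q$, and that step would be long. Lemma 3.2(iii) with $p=x^*$ now gives

$$2^{-10}(2^{-m}\Gamma\,4^m)^2\le R^2,$$

so $\Gamma\le2^{5-m}R\le\varepsilon$.

Thus, if $\Gamma>\varepsilon$, the epoch ends with the removal of the root, and the next root has level at most $\Gamma/2$. By (3.13), some epoch $m\le5\Lambda+45\le50\Lambda$ starts with $\gamma_n\le\varepsilon$, unless the algorithm has already stopped. It remains to count the steps in the epochs that precede the first such epoch.

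*The length of an epoch.* Condition A3 provides a subspace $V$ of dimension at most $d$ such that

$$\operatorname{dist}(x_{l+1}-x_l,V)\le2^{-8}\varepsilon\lambda_l.$$

In case (a), take the direction space of the affine hull of $C$. In case (b), let $P$ be the orthogonal projection onto $C-C$. Then $x_{l+1}-x_l=-\lambda_lP\nabla g(x_l)$, and we take $V=PV_0$. The root has level above $\varepsilon$, so Lemma 3.3 bounds the height of the stack by $3d+1$.

Consider one record, of level $\Gamma$. While its clock $t$ lies in $[2^{j-1},2^j)$, each step that it owns multiplies $2^j-t$ by at most $1-1/q$. So it owns at most $qj$ steps in this range. Since $j\le2m$, it owns at most $M=5m^2q$ steps altogether.

After an owned step $l$, Lemma 2.1(i) gives

$$\gamma_{l+1}\le(1+\lambda_lL)\gamma_l\le(1+2^mL)K\Gamma.$$

Until the next owned step, each further child is created at the index where its predecessor is removed. It therefore has at most half the level of that predecessor. All these levels exceed $K\Gamma$, so at most $B=1+m+\log_2(1+L)$ children follow each owned step.

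By induction on the height, the epoch has at most $(M(B+1))^{3d+1}$ steps. It also has at most one discarded trial. For $m\le50\Lambda$ we have $M(B+1)=O(\Lambda^4)$ with an absolute constant. Summing over at most $50\Lambda$ epochs proves (i).

For (ii), the rate follows by solving the bound in (i) for $\varepsilon$. The iterates are bounded and lie in the finite-dimensional set $x_0+V$. If the algorithm does not stop, the levels of the roots have lower limit zero. Hence a subsequence of the starting points of the epochs converges to some $z\in S$. By (3.12), the whole sequence converges to $z$. $\square$

**Remark 3.2.** Three standard examples show what cannot be dropped.

(a) *The parameters must be adaptive.* Let $C=\mathbb R$, $g(x)=\frac12a^2x^2$ and $x_{-1}=x_0=1$. Consider the inertial scheme
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\tau_n)x_n+\tau_n(w_n-\lambda_n\nabla g(w_n)),$$
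with parameters fixed in advance. Then $ax_N$ is an odd polynomial in $a$ of degree at most $2N+1$, with derivative $1$ at $0$. By Bernstein's inequality, $|ax_N|\ge1/(2N+1)$ for some $a\in[0,1]$.

(b) *Some restriction such as A3 is needed.* When the dimension is large compared with $N$, every first-order method has worst-case error at least of order $LR^2/N^2$ after $N$ gradients [13].

(c) *The operator must be a gradient.* On $\mathbb R^2$, let $f(x,y)=\langle Fx,y-x\rangle$, where
$$F=\begin{pmatrix}\omega^2&-\omega\\\omega&\omega^2\end{pmatrix},\qquad\omega=N^{-1/2}.$$
This bifunction is strongly monotone, and $\|F\|\le\sqrt2$. For every real $\lambda$ we have $\|x-\lambda Fx\|^2\ge\|x\|^2/(1+\omega^2)$. So if $\|x_0\|=1$, every choice of step sizes leaves $\|Fx_n\|\ge(eN)^{-1/2}$ for all $n\le N$. The uniform bound of Theorem 3.1 therefore fails for general equilibrium problems.

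## 4. APPLICATIONS TO SPLIT OPTIMIZATION AND SPLIT FEASIBILITY PROBLEMS

Let $g_1:H_1\to\mathbb R$ and $g_2:H_2\to\mathbb R$ be convex with Lipschitz gradients, and take $f_i(x,y)=g_i(y)-g_i(x)$ in (1.1). Put

$$g(x,y)=g_1(x)+g_2(y)+\tfrac12\|Ax-y\|^2.$$

**Algorithm 4.1.** Apply Algorithm 3.1 to $g$ on $C\times Q$. The iteration is

$$x_{n+1}=P_C\big(x_n-\lambda_n[\nabla g_1(x_n)+A^*(Ax_n-y_n)]\big),$$
$$y_{n+1}=P_Q\big(y_n-\lambda_n[\nabla g_2(y_n)+y_n-Ax_n]\big).$$

**Corollary 4.1.** *Suppose that $\Omega\ne\emptyset$ and that $C\times Q$ has dimension at most $d$. Then $(x_n,y_n)\to(\hat x,A\hat x)$ for some $\hat x\in\Omega$. Moreover, as $\varepsilon\to0$, an iterate with*

$$\big(g_1(x_n)-\min_Cg_1\big)+\big(g_2(y_n)-\min_Qg_2\big)+\tfrac12\|Ax_n-y_n\|^2\le\varepsilon$$

*is reached after $O(\log^{12d+5}(1/\varepsilon))$ projections.*

*Proof.* Since $\Omega\ne\emptyset$, the minimum of $g$ on $C\times Q$ is $\min_Cg_1+\min_Qg_2$. It is attained exactly at the pairs $(x,Ax)$ with $x\in\Omega$. Apply Theorem 3.1. $\square$

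**Corollary 4.2.** *Suppose that $\Omega=C\cap A^{-1}(Q)$ is nonempty, and let $R=\operatorname{dist}(x_0,\Omega)$. Run the CQ algorithm (1.2) according to Algorithm 3.1. For $\delta>0$, let $N(\delta)$ be the number of executions of Step 1 before $\operatorname{dist}(Ax_n,Q)\le\delta$.*

(i) *Suppose that $C$ has dimension at most $d$, or that $C$ is a closed affine subspace and $A$ has rank at most $d$. Then $\{x_n\}$ converges strongly to a point of $\Omega$, and for an absolute constant $c_2$,*
$$N(\delta)\le\big(c_2\log_2(2+\|A\|+R+1/\delta)\big)^{12d+5}.$$

(ii) *Suppose that $C$ is a closed affine subspace and that $A$ is compact, with singular values satisfying $\log(1/s_j)/(j\log j)\to\infty$. Then $N(\delta)\le\delta^{-o(1)}$ as $\delta\to0$.*

*Proof.* We may assume $R>0$. Here $L=\|A\|^2$, $\gamma_0\le LR$ and $\operatorname{dist}(Ax_n,Q)^2\le2R\gamma_n$. Theorem 3.1 with $\varepsilon=\delta^2/(2R)$ gives (i).

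For (ii), let $V_0$ be spanned by the first $d$ right singular vectors of $A$. If $\|x-x^*\|\le R$, then $\operatorname{dist}(\nabla g(x),V_0)\le s_{d+1}\|A\|R$. Choose the least $d\ge1$ for which this is at most $2^{-8}\varepsilon$. The hypothesis gives $d\log d=o(\Lambda)$. Treating the cases $d\le\sqrt\Lambda$ and $d>\sqrt\Lambda$ separately, we obtain $d\log\Lambda=o(\Lambda)$. Hence $(c_0\Lambda)^{12d+5}=2^{o(\Lambda)}=\delta^{-o(1)}$. $\square$

Part (ii) covers, for instance, the solution operator of the heat equation on a bounded interval, with an arbitrary closed convex set $Q$ of admissible final states.

## 5. CONCLUSIONS

For smooth convex minimization in fixed dimension, a self-adaptive choice of step sizes gives the unmodified projection method polylogarithmic complexity. For consistent finite-dimensional split feasibility and smooth convex split optimization problems, the device that removes the operator norm can therefore also provide the acceleration. The resulting bound is asymptotically better than any that inertia with preset parameters can guarantee for its final iterate. For general equilibrium problems, step sizes alone cannot do this.

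We have not determined whether the exponent of the logarithm must grow with $d$. We also do not know whether finite rank of $A$ suffices when $C$ is an arbitrary infinite-dimensional closed convex set.
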